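# A Logarithm-Free Dimensionality Dependent Margin Bound That Holds at Its Minimizer

Claude

*Autonomous unpublished manuscript*

## Abstract

Margin bounds and VC bounds for linear classifiers contain logarithmic factors, and these are necessary for any bound that holds for all classifiers simultaneously. When a bound is used to select a classifier, however, it only needs to hold for the classifier selected. We give a dimensionality dependent margin bound with no logarithm of the sample size, the margin or the training error, and with coefficient one on the empirical margin error. Its complexity term is $\min\{d,\gamma^{-2}\}$ for dimension $d$ and margin $\gamma$. We prove that, for every distribution, the bound holds with high probability at its own minimizer, with ties broken by maximum margin. The resulting excess error is optimal up to a constant factor. In addition, we show that empirical risk minimization with maximum margin tie-breaking attains the optimal first-order agnostic rate for linear classifiers. These results concern exact minimizers, and the universal constants are large. For the dimension term we also give a polynomial time procedure that converts any linear classifier into one satisfying the logarithm-free bound.

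## 1 Introduction

Two quantities are commonly used to explain why a linear classifier generalizes: the dimension $d$ of the feature space and the margin $\gamma$ on the training data. VC bounds use only the first, and the PAC-Bayes margin bounds of [2, 3] use only the second. Jin and Wang [1] proved a PAC-Bayes bound that uses both, and applied it to model selection. Passing from their stochastic classifier to a deterministic one multiplies the error by a factor larger than one. They asked whether a dimensionality dependent margin bound can avoid this factor.

These bounds also lose logarithmic factors compared with the minimax rates. For uniform bounds the loss is well understood. The margin bound of Larsen and Schalburg [4] matches the lower bound of Grønlund, Kamma and Larsen [5], logarithms included. Kontorovich and Larsen [6] showed that the logarithms in the VC bound are necessary for halfspaces.

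Particular classifiers can do better. On *separable* data the hard margin SVM has a logarithm-free bound, both in terms of the dimension [7] and in terms of the margin [8]. For nonseparable data, Mathiasen, Qian and Zhivotovskiy [9], improving on [10], recently constructed an optimal learner for every VC class. Its output generally lies outside the class, and for some classes every empirical risk minimizer loses a logarithmic factor [10]. For a convex program solved after discarding $k$ examples, the bound of Campi and Garatti [11] has a complexity term of order $d\ln(2+k/d)$. To our knowledge, no optimal first-order bound was known for the classical rules that minimize the number of errors or margin errors.

This paper proves such a bound. Let $\tau$ be the fraction of the $n$ training examples with margin below $\gamma$, and consider

$$\left(\sqrt{\tau}+C\sqrt{\frac{\min\{d,\gamma^{-2}\}+\ln(5/\delta)}{n}}\right)^2 .$$

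By [5, 6], this is not a valid uniform bound for any constant $C$. We show that, for a large enough universal $C$, it is valid at the classifier and margin that minimize it, with ties broken by maximum margin. Thus the multiplicative factor and the logarithms can both be removed for the selected classifier. The proof uses a PAC-Bayes argument whose posterior is a distribution over sequences of subsamples.

Section 2 reviews earlier bounds and the tools we need. Section 3 states the results, and Section 4 concludes. Complete proofs follow the conclusion.

## 2 Background

Examples $(\mathbf x,y)\in(\mathbb R^d\setminus\{0\})\times\{-1,1\}$ are drawn independently from a distribution $\mathcal D$. We represent an example by the unit vector $z=y\mathbf x/\|\mathbf x\|$, write $P$ for the law of $z$, and let $\mathcal S=(z_1,\dots,z_n)$ be the training set. We call $\langle w,z\rangle$ the *score* of $z$ under $w$. The homogeneous linear classifier $c_w$ has generalization error $er_{\mathcal D}(c_w)=P(\langle w,z\rangle\le0)$, so ties count as errors.

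A unit vector $\hat w$ and a margin $\gamma$ are encoded together as $w=\hat w/\gamma$. Define

$$I(w)=\{i:\langle w,z_i\rangle<1\},\qquad k(w)=|I(w)|,\qquad L_b(w)=nP(\langle w,z\rangle<b).$$

Then $\|w\|^2=\gamma^{-2}$, and $k(w)$ is the number of training examples with margin below $\gamma$. We write $\ln$ for the natural logarithm and $kl$ for the Bernoulli KL divergence.

**Theorem 2.1** ([1]). *Let $Q$ be the stochastic classifier with weight vector drawn from $\mathcal N(\mu\hat w,I)$. With probability $1-\delta$, for all $\mu>0$ and all unit vectors $\hat w$,*

$$kl\big(er_{\mathcal S}(Q)\,\|\,er_{\mathcal D}(Q)\big)\le\frac{\frac d2\ln(1+\mu^2/d)+\ln\frac{n+1}{\delta}}{n}.$$

The deterministic classifier is then handled through $er_{\mathcal D}(c_{\hat w})\le2\,er_{\mathcal D}(Q)$, or through refinements whose factor still exceeds one. The best uniform dimensionality independent bound is the following.

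**Theorem 2.2** ([4]). *There is a constant $c$ such that with probability $1-\delta$, for all unit vectors $\hat w$ and all $n^{-1/2}\le\gamma\le1$,*

$$er_{\mathcal D}(c_{\hat w})\le\tau+c\left(\sqrt{\tau\Big(\frac{\ln(e/\tau)}{\gamma^2n}+\frac{\ln(e/\delta)}n\Big)}+\frac{\ln(e\gamma^2n)}{\gamma^2n}+\frac{\ln(e/\delta)}n\right),$$

*where $\tau$ is the fraction of training examples with margin at most $\gamma$.*

We quote these two theorems only for comparison. From PAC-Bayes theory we use the change of measure inequality [12]: for probability distributions $Q,\Pi$ and bounded $X$,

$$E_QX\le KL(Q\|\Pi)+\ln E_\Pi e^X. \tag{1}$$

Call a set $J$ of examples *feasible* if some vector has score at least $1$ on all of $J$. Let $u_J$ be the unique shortest such vector, that is, the hard margin SVM of $J$. In particular $u_\emptyset=0$. The next proposition collects standard facts; part (c) is the leave-one-out inequality of [13].

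**Proposition 2.3.** *Let $J$ be feasible.*

*(a) We can write $u_J=\sum_{i\in J}\alpha_iz_i$ with $\alpha_i\ge0$ and $\sum_i\alpha_i=\|u_J\|^2$. At most $d$ coefficients are positive, and they belong to examples of score exactly $1$.*

*(b) If a set $T$ contains these examples and $u_J$ has score at least $1$ on $T$, then $u_T=u_J$.*

*(c) For every $i\in J$ we have $1-\langle u_{J\setminus i},z_i\rangle\le\alpha_i$.*

## 3 Theoretical Results

Our main result is the following dimensionality dependent margin bound.

**Theorem 3.1.** *There is a universal constant $C_0$ such that the following holds for all $C\ge C_0$, all $d,n\ge1$, all $\delta\in(0,1)$ and every $\mathcal D$. Let*

$$F(w)=\sqrt{k(w)}+C\sqrt{\min\{d,\|w\|^2\}+\ln(5/\delta)},$$

*and let $w_{\mathcal S}$ be any shortest minimizer of $F$. With probability at least $1-\delta$,*

$$er_{\mathcal D}(c_{w_{\mathcal S}})\le\frac{F(w_{\mathcal S})^2}{n}=\min_{w\in\mathbb R^d}\frac{F(w)^2}{n}. \tag{2}$$

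A shortest minimizer exists: replacing $w$ by $u_{[n]\setminus I(w)}$ increases neither $k(w)$ nor $\|w\|$, and there are finitely many such vectors.

Like Theorem 2.1, the bound (2) depends only on the training data, is nondecreasing in $d$, and stays meaningful as $d\to\infty$. It applies directly to a deterministic linear classifier, and the empirical margin error $k(w)/n$ has coefficient one. To select among feature spaces, one applies (2) in the $p$-th space with confidence parameter $\delta/(p(p+1))$ and chooses the smallest value.

**Corollary 3.2.** *In the setting of Theorem 3.1, fix $\gamma>0$. Let $er^*_\gamma=\inf_{\|\hat w\|=1}P(\langle\hat w,z\rangle<\gamma)$. With probability at least $1-2\delta$,*

$$\sqrt{er_{\mathcal D}(c_{w_{\mathcal S}})}\le\sqrt{er^*_\gamma}+(C+2)\sqrt{\frac{\min\{d,\gamma^{-2}\}+\ln(5/\delta)}{n}}.$$

The classifier does not depend on $\gamma$, so the corollary can be applied with the most favorable margin.

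The rate is optimal. Let $h=\min\{d,\lfloor\gamma^{-2}\rfloor\}$. Every labeling of $h$ orthonormal vectors is realized with margin $\gamma$. For $2\le h\le n$ and $er^*_\gamma$ bounded away from $1/2$, the classical lower bounds [14, Chapter 14] therefore show that every learning algorithm has worst-case excess error of order at least $\sqrt{er^*_\gamma\,h/n}+h/n$.

### 3.1 The Dimension Term and the Margin Term

Theorem 3.1 is derived from two results about classical learning rules. Call $w$ *maximal* if every $u$ with $k(u)\le k(w)$ has $\|u\|\ge\|w\|$. In words, no classifier achieves a larger margin while giving up on at most as many examples.

**Theorem 3.3.** *There is a universal constant $c$ such that for any $k_0\ge0$ and $t\ge1$, with probability at least $1-e^{-t}$, every maximal $w$ with $k(w)\le k_0$ satisfies*

$$n\cdot er_{\mathcal D}(c_w)\le L_1(w)\le k(w)+c\left(\sqrt{k_0(d+t)}+d+t\right). \tag{3}$$

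A shortest minimizer of $k(\cdot)$ is maximal. By rescaling, it is an empirical risk minimizer for the zero-one loss, with ties broken by the margin on the correctly classified examples.

**Corollary 3.4.** *Let $w$ be a shortest minimizer of $k(\cdot)$, and let $er^*=\inf_uer_{\mathcal D}(c_u)$. There is a universal constant $c$ such that for any $t\ge1$, with probability at least $1-2e^{-t}$,*

$$er_{\mathcal D}(c_w)\le er^*+c\left(\sqrt{\frac{er^*(d+t)}n}+\frac{d+t}n\right).$$

Some tie-breaking rule is needed, since a consistent halfspace can have error of order $d\ln(n/d)/n$ [6].

Minimizing $k(\cdot)$ is NP-hard in general. The proof of Theorem 3.3, however, uses only a local form of maximality, and this can be enforced efficiently.

**Proposition 3.5.** *For $t\ge1$ there is a randomized procedure that solves $\mathrm{poly}(n,t)$ hard margin SVM problems and has the following property. Given $\mathcal S$ and any $w_0$, possibly depending on $\mathcal S$, it returns $w$ such that $k(w)$ is at most the number of training errors of $c_{w_0}$. For any fixed $k_0$, with probability at least $1-2e^{-t}$, the bound (3) holds whenever $k(w)\le k_0$.*

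For the margin term we use a quantitative form of maximality. For $\lambda>0$, call $w$ *$\lambda$-maximal* if

$$k(w)-k(u)\le\lambda\left(\|u\|^2-\|w\|^2\right)\quad\text{whenever }k(u)\le k(w). \tag{4}$$

Such a vector is maximal. Every minimizer of $k(w)+\lambda\|w\|^2$ is $\lambda$-maximal. This is the error-counting soft margin objective that Cortes and Vapnik [15] considered before relaxing it to the hinge loss.

**Theorem 3.6.** *For every $\epsilon>0$ there is a constant $c_\epsilon$, independent of $d$, with the following property. For any $k_0\ge0$, $\lambda>0$ and $K,t\ge1$, with probability at least $1-e^{-t}$, every $\lambda$-maximal $w$ with $k(w)\le k_0$ and $\|w\|^2\le K$ satisfies*

$$n\cdot er_{\mathcal D}(c_w)\le L_{1/2}(w)\le k(w)+\epsilon\lambda K+c_\epsilon\left(\sqrt{k_0(K+t)}+K+t\right).$$

Taking $k_0=0$ and $\lambda=1$ recovers the rate of [8] for separable data. The freedom to make $\epsilon$ small is what lets the penalty in Theorem 3.1 cover the whole generalization gap.

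### 3.2 The Method

Suppose that we retrain the SVM on a random subsample of the examples retained by $w$. A leave-one-out argument shows that the new vector violates few retained examples. By maximality, it cannot have many fewer violations in total than $w$. So it must violate nearly the *same* examples as $w$.

Subsamples of doubling size therefore give increasingly accurate approximations of $I(w)$, and each approximation provides a good prior for the next subsample. The KL divergence of each step does not involve $n$. A counting argument handles the errors outside the last approximation.

Several ingredients are borrowed:

- Chaining of PAC-Bayes bounds is from [16], and priors built from part of the data are from [17].
- The sampling identity (6) is from [18], and the count in the proof of Theorem 3.3 follows Clarkson and Shor [19].
- The reduction to counting in Step 1 of Lemma A.1 follows Hanneke and Kontorovich [8]. So do the variance identity and the concave potential in Lemma A.2.

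The count in [8] requires every deleted example to be misclassified. Our margin errors can have scores arbitrarily close to $1$, and we control them using (4).

## 4 Conclusion

We have shown that a dimensionality dependent margin bound needs neither a multiplicative factor nor logarithmic factors if it is only required to hold at its minimizer. The selected linear classifier attains the optimal rate in the dimension, the margin and the margin error simultaneously.

The results have two limitations. First, our constants are far too large to compete numerically with Theorem 2.1 on datasets of moderate size, so we report no experiments. Second, Theorems 3.1 and 3.6 rely on nonconvex optimality conditions and do not cover the hinge loss SVM. We leave open whether Proposition 3.5 has an analogue for the margin term.

## Proofs

A *$\beta$-subset* of a finite set keeps each element independently with probability $\beta$. A *dyadic rate* is a power of $2$ in $[1/n,1/2]$. The letter $c$ denotes universal constants whose value may change between occurrences. We use the elementary inequalities

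$$\ln(1+x)\le\sqrt x\quad(x\ge0),\qquad(1-x)^{-2}\le1+6x\quad(0\le x\le\tfrac12). \tag{5}$$

In Theorems 3.3 and 3.6 and Proposition 3.5 we may assume $k_0\le n$.

**Proof of Proposition 2.3.** Parts (a) and (b) follow from the KKT conditions and Carathéodory's theorem for cones.

For (c), put $u=u_J$, $v=u_{J\setminus i}$ and $\xi=1-\langle v,z_i\rangle$, and assume $\xi>0$. Optimality of $v$ gives $\langle v,u-v\rangle\ge0$. Part (a) gives $\langle u,v-u\rangle=\sum_j\alpha_j(\langle v,z_j\rangle-1)\ge-\alpha_i\xi$. Adding these, $\|u-v\|^2\le\alpha_i\xi$. Since $\xi\le\langle u-v,z_i\rangle\le\|u-v\|$, we get $\xi\le\alpha_i$. □

The next lemma contains the probabilistic part of Theorems 3.3 and 3.6.

**Lemma A.1.** *Fix $a,b\in(0,1]$, $0\le k_0\le n$, $s\ge0$ and $\kappa\ge t\ge1$. Put*

$$G=s+\sqrt{k_0\kappa}+\kappa,\qquad r=64G,$$

*and let $q\ge384G$ be an integer. Let $\mathcal W$ assign to each sample of size $n$, regardless of its order, a set of vectors $w$ with $k(w)\le k_0$. Assume the following, where $w\in\mathcal W(\mathcal S)$ is arbitrary and $J=[n]\setminus I(w)$.*

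*(i) For every $T\subseteq J$, at most $\kappa$ indices $i\in T$ satisfy $\langle u_{T\setminus i},z_i\rangle<a$.*

*(ii) For every dyadic rate $\beta$, a $\beta$-subset $T$ of $J$ satisfies $E\,\#\{i\in[n]:\langle u_T,z_i\rangle<a\}\ge k(w)-s$.*

*(iii) Let $Z$ index any $n+q$ examples, and let $Z_0\subseteq Z$. Then at most $e^{4q}$ sets $B\subseteq Z\setminus Z_0$ of size $q$ have a witness. A witness for $B$ is a vector $w\in\mathcal W(Z\setminus B)$ that has score below $b$ on all of $B$ and satisfies $|I(w)\triangle Z_0|\le r$, with $I(w)$ computed on $Z\setminus B$.*

*Then with probability at least $1-e^{-t}$, every $w\in\mathcal W(\mathcal S)$ satisfies $L_b(w)\le k(w)+cq$.*

**Proof.** For a set $A$ of unit vectors, write $I_A=\{i\in[n]:z_i\in A\}$.

*Step 1: errors outside a fixed set.* Fix $R\subseteq[n]$ with $N=n-|R|\ge n/2$. Condition on $(z_i)_{i\in R}$, and fix a measurable set $A$. Put $\varepsilon=2e^5q/n$. Let $\mathcal E(A)$ be the event that some $w\in\mathcal W(\mathcal S)$ satisfies

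$$|I(w)\triangle I_A|\le r\qquad\text{and}\qquad P(\langle w,z\rangle<b,\ z\notin A)>\varepsilon .$$

Draw $q$ further examples, and let $Z_0$ index those of the $n+q$ examples that lie in $A$. With probability at least $\Pr(\mathcal E(A))\,\varepsilon^q$, the new examples form one of the sets counted in (iii). The $N+q$ examples outside $R$ are exchangeable, so this probability is at most $e^{4q}/\binom{N+q}q\le(2e^4q/n)^q$. Hence

$$\Pr(\mathcal E(A))\le e^{-q}.$$

If $k_0\le r$, taking $R=\emptyset$ and $A=\emptyset$ proves the lemma. From now on assume $k_0>64G$. Then $\kappa/G\le\sqrt{\kappa/k_0}<1/64$.

*Step 2: the prior and the posterior.* Let $\theta$ be the power of $2$ with $\kappa/G\le\theta<2\kappa/G$, so that $\theta<1/32$. For $0\le j\le m$ put

$$\beta_j=2^{j-m-1},\qquad r_j=\frac{\kappa}{\theta\beta_j}.$$

Then $G<r_m\le2G$. Choose the integer $m\ge1$ so that $k_0\le r_0<2k_0$. For $1\le j\le m$, the number $\theta\beta_j$ is a dyadic rate, because $\theta\beta_1>\kappa/k_0\ge1/n$. Also $2^m=r_0/r_m<2\sqrt{k_0/\kappa}$, which gives $m^2\kappa\le3G$.

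We define two distributions on sequences $(R,T_1,\dots,T_m)$ with $T_j\subseteq R\subseteq[n]$. For such a sequence let $A_0=\emptyset$ and

$$A_j=\{z:\langle u_{T_j},z\rangle<a\},$$

with $A_j=\emptyset$ if $T_j$ is infeasible. Write $I_j=I_{A_j}$. Under both distributions, $R$ is a $\theta$-subset of $[n]$.

- Under the prior $\Pi$, given the past, each $i\in R$ joins $T_j$ independently. It does so with probability $\beta_1$ if $i\in I_{j-1}$, and with probability $\beta_j$ otherwise. Given $R$, this distribution depends on $\mathcal S$ only through $(z_i)_{i\in R}$.
- The posterior $Q$ is defined for each $w\in\mathcal W(\mathcal S)$. Put $I=I(w)$ and $J=[n]\setminus I$. Given $R$, the $T_j$ are independent $\beta_j$-subsets of $R\cap J$.

If $T$ is a $\beta$-subset of some $J'\subseteq J$, then (i) gives

$$E\,\#\{i\in J':\langle u_T,z_i\rangle<a\}=\frac{1-\beta}\beta\,E\,\#\{i\in T:\langle u_{T\setminus i},z_i\rangle<a\}\le\frac\kappa\beta. \tag{6}$$

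Under $Q$, the set $T_j$ is a $\theta\beta_j$-subset of $J$. Applying (6) to $J$, and conditionally to $R\cap J$, yields

$$E_Q|I_j\cap J|\le r_j,\qquad E_Q|I_j\cap J\cap R|\le\kappa/\beta_j. \tag{7}$$

Since $|I\setminus I_j|=|I|-|I_j|+|I_j\cap J|$, assumption (ii) now gives

$$E_Q|I\setminus I_j|\le s+r_j\le2r_j,\qquad E_Q|I\triangle I_j|\le3r_j. \tag{8}$$

Both (7) and (8) also hold for $j=0$, because $I_0=\emptyset$ and $|I|\le r_0$.

*Step 3: the KL divergence.* The conditional divergence at step $j$ is a sum over $i\in R$. Under $Q$, the set $R\cap I$ is independent of $I_{j-1}$. There are four kinds of indices.

- An index in $J\setminus I_{j-1}$ contributes $0$.
- An index in $I\setminus I_{j-1}$ contributes $-\ln(1-\beta_j)\le2\beta_j$. By (8), the expected total is at most $4\theta\beta_jr_{j-1}=8\kappa$.
- An index in $I\cap I_{j-1}$ contributes at most $2\beta_1$. The expected total is at most $2\theta\beta_1r_0=4\kappa$.
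- An index in $J\cap I_{j-1}$ contributes $kl(\beta_j\|\beta_1)\le\beta_j(j-1)\ln2$. By (7), the expected total is at most $2(j-1)\kappa$.

Step $j$ thus costs at most $12j\kappa$. By the chain rule, the divergence between the marginals of $Q$ and $\Pi$ on $(R,T_1,\dots,T_j)$ is at most $12j^2\kappa$.

*Step 4: change of measure.* For $1\le j\le m$, let $f_j=\mathbf 1_{A_j}-\mathbf 1_{A_{j-1}}$ and $\sigma_j=\sqrt{\kappa/r_j}\le1/2$. With $N=n-|R|$, define

$$X_j=\sigma_j\Big(N\,E_Pf_j-\sum_{i\notin R}f_j(z_i)\Big)-\sigma_j^2\sum_{i\notin R}|f_j(z_i)|,$$

$$Y=q\,\mathbf 1\{\mathcal E(A_m)\text{ holds and }|R|\le n/2\}.$$

Draw $\mathcal S$, and then draw a sequence from $\Pi$. Given the sequence and $(z_i)_{i\in R}$, the remaining examples are independent with law $P$. For $f\in\{-1,0,1\}$ and $0\le\sigma\le1/2$ we have $e^{-\sigma f-\sigma^2|f|}\le1-\sigma f$. The conditional expectation of $e^{X_j}$ is therefore at most

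$$e^{\sigma_jNE_Pf_j}(1-\sigma_jE_Pf_j)^N\le1.$$

Writing $X_j^+=\max\{X_j,0\}$, we get $E_{\mathcal S}E_\Pi e^{X_j^+}\le2$. Step 1 gives $E_{\mathcal S}E_\Pi e^Y\le2$.

By Markov's inequality and a union bound, with probability at least $1-e^{-t}$ over $\mathcal S$,

$$E_\Pi e^{X_j^+}\le2^{j+2}e^t\ \text{ for all }j,\qquad E_\Pi e^Y\le4e^t.$$

This event does not depend on $w$. On it, (1), Step 3 and $\kappa\ge t\ge1$ show that for every $w\in\mathcal W(\mathcal S)$,

$$E_QX_j^+\le16j^2\kappa,\qquad E_QY\le16m^2\kappa\le48G\le q/8. \tag{9}$$

*Step 5: summing the increments.* Since $\sum_jf_j=\mathbf 1_{A_m}$, we have

$$N\,P(A_m)\le|I_m|+U,\qquad\text{where }U=\sum_{j=1}^m\Big(\frac{X_j^+}{\sigma_j}+\sigma_j|I_j\triangle I_{j-1}|\Big).$$

By (8), (9) and $r_j\le2^{1-j}k_0$,

$$E_QU\le\sum_{j=1}^m(16j^2+9)\sqrt{\kappa r_j}\le cG.$$

By Markov's inequality, each of the following four conditions fails with $Q$-probability at most $1/8$:

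$$U\le8cG,\qquad|R|\le8\theta n,\qquad|I\triangle I_m|\le r,\qquad Y=0.$$

Choose a sequence satisfying all four. Then $n/N\le1+16\theta$, and $\theta|I|\le2\kappa k_0/G\le2G$. Hence

$$nP(A_m)\le(1+16\theta)(|I|+r+U)\le|I|+cG.$$

Moreover $|R|\le n/2$ and $Y=0$, so $\mathcal E(A_m)$ fails. Therefore $L_b(w)\le nP(A_m)+n\varepsilon\le k(w)+cq$. □

**Proof of Theorem 3.3.** Use Lemma A.1 with $a=b=s=1$, $\kappa=d+t$ and $q=\lceil384G\rceil$. Let $\mathcal W(\mathcal S)$ consist of all $w$ such that $k(w)\le k_0$, $w=u_{[n]\setminus I(w)}$, and (ii) holds.

We first check that this family contains every maximal $w$ with $k(w)\le k_0$. Let $T\subseteq J=[n]\setminus I(w)$. If $k(u_T)\le k(w)$, then maximality gives $\|u_T\|\ge\|w\|$. Since $w$ has score at least $1$ on $T$, this forces $u_T=w$. Hence $k(u_T)\ge k(w)$ for every $T\subseteq J$, which gives (ii). Taking $T=J$ also shows that $w=u_J$.

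Condition (i) follows from Proposition 2.3(a) and (b).

For (iii), let $w$ be a witness for some $B$. Put $V=\{i\in Z:\langle w,z_i\rangle<1\}=B\cup I(w)$. Then

$$w=u_{Z\setminus V},\qquad|V\setminus Z_0|\le q+r,\qquad|V\cap Z_0|\le k_0.$$

Form a random set $T$ by independently keeping each index of $Z_0$ with probability $p=\kappa/(k_0+\kappa)$, and each other index with probability $1/2$. If $T$ avoids $V$ and contains the at most $d$ examples from Proposition 2.3(a), then $u_T=w$. By (5), this has probability at least

$$2^{-(q+r)}(1-p)^{k_0}(p/2)^d\ge2^{-(q+r+d)}e^{-\kappa-\sqrt{k_0\kappa}},$$

where $0^0=1$. These events are disjoint for distinct $w$. Each $w$ is a witness for at most $2^{q+r}$ sets, because $B\subseteq V\setminus Z_0$. The number of sets having a witness is thus at most

$$2^{2q+2r+d}e^{\kappa+\sqrt{k_0\kappa}}\le e^{4q}.$$

Lemma A.1 now gives (3) for every $w\in\mathcal W(\mathcal S)$. □

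**Proof of Proposition 3.5.** Start from $w=u_J$, where $J$ is the set of examples that $c_{w_0}$ classifies correctly. In each round, for every dyadic rate $\beta$, draw $M=\lceil n(t+\ln(n+1))\rceil$ independent $\beta$-subsets $T$ of $[n]\setminus I(w)$. If one of them has $k(u_T)<k(w)$, replace $w$ by $u_T$. Otherwise return $w$.

There are at most $n+1$ rounds. By Proposition 2.3(b), every iterate satisfies $w=u_{[n]\setminus I(w)}$.

Suppose that an iterate violates (ii) with $a=s=1$. Then at some dyadic rate, $k(u_T)<k(w)$ has probability greater than $1/n$. The procedure stops at this iterate with probability at most $e^{-M/n}\le e^{-t}/(n+1)$.

So with probability at least $1-e^{-t}$, the output satisfies (ii). If also $k(w)\le k_0$, it belongs to the family $\mathcal W(\mathcal S)$ of the preceding proof. A union bound finishes the argument. □

For Theorem 3.6 we need a count that does not involve the dimension.

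**Lemma A.2.** *Let $K\ge1$, $0<\eta\le1/2$ and $r\ge6\eta\lambda K$. Let $\mathcal W$ consist of the $\lambda$-maximal vectors with $k(w)\le k_0$ and $\|w\|^2\le K$. Let $\mathcal B$ be the family of sets that have a witness in the sense of (iii), with $b=1/2$. If $\mathcal B$ is nonempty, then*

$$\ln|\mathcal B|\le3q+200(K+r)\ln(1/\eta)+8\eta^{-2}\sqrt{k_0K}.$$

**Proof.** Fix a witness for each member of $\mathcal B$. Draw $B$ uniformly from $\mathcal B$. Let $W$ be its witness, and let $I$ be the set of margin errors of $W$ on $Z\setminus B$. Put

$$V=B\cup I=\{i\in Z:\langle W,z_i\rangle<1\}.$$

Maximality gives $W=u_{Z\setminus V}$.

We reveal the bits $\mathbf 1\{i\in V\}$ one at a time until $W$, and hence $V$, is determined. At that point at most $2^{q+r}$ choices remain for $B\subseteq V\setminus Z_0$. Let $H$ denote binary entropy. By the chain rule, $\ln|\mathcal B|$ is at most $(q+r)\ln2$ plus the expected sum of the conditional entropies of the revealed bits.

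Within a step, probabilities and expectations are conditional on the bits already revealed. Write $\bar w=EW$ and $v=E\|W-\bar w\|^2\le K$. For the next index $i$, put

$$p=\Pr(i\in V),\qquad g=E[\,1-\langle W,z_i\rangle\mid i\in V\,].$$

Given $i\in V$, the mean score of $z_i$ is $1-g$. Given $i\notin V$, it is at least $1$. Since $\|z_i\|=1$, the law of total variance shows that

$$\text{revealing }i\text{ decreases }v\text{ in expectation by at least }p(1-p)g^2. \tag{10}$$

*Phase 1.* Reveal all indices of $Z_0$ in a fixed order. There are at most $k_0+r$ of them. For the current index, let $\omega=\Pr(\langle W,z_i\rangle\ge1-\eta)$.

If $\omega\ge1/2$, the entropy is at most $2\omega$. Applying (4) with $u=W/(1-\eta)$ shows that at most $6\eta\lambda K\le r$ indices of $I$ have score at least $1-\eta$. Also $|Z_0\setminus I|\le r$. The expected sum of all the $\omega$'s is therefore at most $2r$, and these steps cost at most $4r$.

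If $\omega<1/2$, then $\pi=1-p<1/2$ and $g\ge\eta/2$. By (10), $v$ decreases in expectation by at least $\pi\eta^2/8$. The expected sum of $\pi$ over these steps is thus at most $8K/\eta^2$. For any $\Lambda\ge1$ we have

$$H(\pi)\le\pi\ln\Lambda+\ln(1+1/\Lambda)\le\pi\ln\Lambda+1/\Lambda.$$

With $\Lambda=1+k_0/K$ and (5), these steps cost at most $8\eta^{-2}\sqrt{k_0K}+K+r$.

*Phase 2.* While $v>0$, reveal an unrevealed index $i$ that maximizes $1-\langle\bar w,z_i\rangle$. Call the maximum $\Delta$. Let $\nu$ be the expected number of unrevealed indices in $I$. These indices lie outside $Z_0$, so $\nu\le r$. Put

$$x=v+\nu,\qquad\rho=K+r,\qquad X=2\rho+6\lambda K.$$

Then $x\le\rho$. We claim that

$$x\le X\Delta. \tag{11}$$

Let $\alpha_j$ be the coefficients of $W$ from Proposition 2.3(a). Then

$$v=E\|W\|^2-E\langle\bar w,W\rangle=E\sum_j\alpha_j\big(1-\langle\bar w,z_j\rangle\big).$$

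An index revealed to be in $V$ has $\alpha_j=0$. An index revealed to be outside $V$ has $\langle\bar w,z_j\rangle\ge1$. So $v>0$ implies that an unrevealed index exists, that $\Delta>0$, and that $v\le K\Delta$.

If $\Delta>1/2$, then (11) follows from $x\le\rho$. Otherwise consider $u=\bar w/(1-\Delta)$. It has score at least $1$ on every index except possibly those revealed to be in $V$. Hence, on the sample $Z\setminus B$, the difference $k(W)-k(u)$ is at least the number of unrevealed indices in $I$. Applying (4), taking expectations and using (5) gives

$$\nu\le\lambda\big(\|u\|^2-E\|W\|^2\big)\le6\lambda K\Delta.$$

This proves (11).

Let $\zeta\ge0$ be the expected decrease of $x$ in this step. By (10),

$$\zeta\ge p(1-p)g^2+\Pr(i\in I).$$

Suppose that $p\le1/2$. If $\Pr(i\in I)\ge p/2$, then $\zeta\ge p(1+g^2)/2$. Otherwise $\Pr(i\in B\mid i\in V)>1/2$. Scores on $B$ are below $1/2$, so $g\ge1/4$ and $1+g^2\le17g^2$. In both cases

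$$\zeta\ge p(1+g^2)/34.$$

Moreover $pg\ge\Delta\ge x/X$. Using $\ln g\le g^2$ and $x\le X$, we obtain

$$H(p)\le p\ln\frac ep\le p\ln\frac{egX}x\le p(1+g^2)\ln\frac{eX}x\le34\,\zeta\ln\frac{eX}x.$$

Let $\varphi(x)=x\ln(e^2X/x)$, with $\varphi(0)=0$. This function is concave and increasing on $[0,X]$, and $\varphi'(x)=\ln(eX/x)$. The last expression is therefore at most $34$ times the expected decrease of $\varphi(x)$.

If $p>1/2$, then $H(p)\le2p$, and $\varphi(x)$ does not increase in expectation. The expected sum of $p$ over Phase 2 is at most $E|V\setminus Z_0|\le q+r$.

Phase 2 thus costs at most $34\varphi(\rho)+2(q+r)$. Since $X/\rho\le2+1/\eta\le2/\eta$, we have $\varphi(\rho)\le5\rho\ln(1/\eta)$. Adding all contributions,

$$\ln|\mathcal B|\le3q+8r+K+8\eta^{-2}\sqrt{k_0K}+170(K+r)\ln(1/\eta),$$

which implies the stated bound. □

**Proof of Theorem 3.6.** Fix $0<\eta\le1/2$, and let $\mathcal W$ be as in Lemma A.2. Use Lemma A.1 with

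$$a=1-\eta,\qquad b=\tfrac12,\qquad\kappa=\frac{K+t}\eta,\qquad s=6\eta\lambda K,$$

$$q=\Big\lceil200(K+r)\ln(1/\eta)+8\eta^{-2}\sqrt{k_0K}\Big\rceil .$$

Since $r=64G$, we have $q\ge384G$ and $r\ge s$. Lemma A.2 gives (iii).

Let $w\in\mathcal W(\mathcal S)$ and $T\subseteq[n]\setminus I(w)$. Then $\|u_T\|^2\le\|w\|^2\le K$. By Proposition 2.3(c), each index counted in (i) has $\alpha_i>\eta$. There are at most $K/\eta$ such indices, so (i) holds.

The count in (ii) equals $k(u_T/(1-\eta))$. By (4) and (5), it is always at least $k(w)-6\eta\lambda K$. So (ii) holds.

Lemma A.1 gives

$$L_{1/2}(w)\le k(w)+c\,\eta\ln(1/\eta)\,\lambda K+c\,\eta^{-2}\left(\sqrt{k_0(K+t)}+K+t\right).$$

Choose $\eta$ so that $c\,\eta\ln(1/\eta)\le\epsilon$. □

**Proof of Theorem 3.1.** Assume $C\ge1$ and put $t=\ln(5/\delta)>1$. Abbreviate

$$w=w_{\mathcal S},\qquad k=k(w),\qquad D=\min\{d,\|w\|^2\}+t,\qquad\Phi=F(w)^2.$$

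The vector $w$ is maximal, because it is a shortest minimizer of $F$.

Suppose that $\|w\|^2<d$ and $k(u)\le k$. From $F(u)\ge F(w)$ we get

$$\sqrt{\|u\|^2+t}\ge\sqrt D+\frac{\sqrt k-\sqrt{k(u)}}C.$$

Squaring, and using $k-k(u)\le2\sqrt k\,\big(\sqrt k-\sqrt{k(u)}\big)$, shows that $w$ is $\lambda$-maximal for every positive $\lambda\ge C\sqrt{k/D}$.

Now fix $\epsilon>0$, $k_0\ge1$ and $t'\ge t$. We claim that with probability at least $1-2e^{-t'}$, if $k\le k_0$ then

$$L_{1/2}(w)\le k+\epsilon C\sqrt{k_0D}+c'_\epsilon\left(\sqrt{k_0(D+t')}+D+t'\right), \tag{12}$$

where $c'_\epsilon$ depends only on $\epsilon$.

Theorem 3.3, with confidence parameter $t'$, covers the case $\|w\|^2\ge d$. For the other case, apply Theorem 3.6 for every integer $K\ge1$, with $\lambda_K=C\sqrt{k_0/(K-1+t)}$ and confidence parameter $t'+K$. The failure probabilities sum to at most $e^{-t'}$. For $K=\lfloor\|w\|^2\rfloor+1$ we have $K\le K-1+t\le D$. Hence $w$ is $\lambda_K$-maximal and $\lambda_KK\le C\sqrt{k_0D}$. This proves (12).

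It remains to find a deterministic $k_0$ that is at least $k$ and at most a constant times $\Phi$. Define

$$F^*(u)=\sqrt{L_1(u)}+C\sqrt{\min\{d,\|u\|^2\}+t},\qquad\Phi^*=\inf_uF^*(u)^2\ge1.$$

Fix $u^*$ with $F^*(u^*)^2\le2\Phi^*$. By the Chernoff bound, $k(u^*)\le2L_1(u^*)+t$ with probability at least $1-e^{-t}$. On this event,

$$k\le F(u^*)^2\le4F^*(u^*)^2\le8\Phi^*.$$

Next apply (12) with $\epsilon=1$, $k_0=l$ and $t'=t+l$, for every integer $l\ge1$. The total failure probability is at most $2e^{-t}$. Take $l=\max\{1,k\}$. Each of $l$, $t$ and $C^2D$ is at most $\Phi$, so $L_{1/2}(w)\le c_1\Phi$ for a constant $c_1$ that does not depend on $C$. Since $L_1(2w)=L_{1/2}(w)$,

$$\sqrt{\Phi^*}\le F^*(2w)\le(\sqrt{c_1}+2)\sqrt\Phi.$$

Thus $8\Phi^*\le c_2^2\Phi$, where $c_2=\sqrt8\,(\sqrt{c_1}+2)$.

Finally apply (12) with $k_0=8\Phi^*$, $t'=t$ and $\epsilon=1/(2c_2)$. Using $t\le D\le\Phi$,

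$$L_{1/2}(w)\le k+\Big(\frac C2+c'_\epsilon(\sqrt2\,c_2+2)\Big)\sqrt{\Phi D}.$$

Let $C_0=\max\{1,\,2c'_\epsilon(\sqrt2\,c_2+2)\}$, which is a universal constant. For $C\ge C_0$,

$$L_{1/2}(w)\le k+C\sqrt{\Phi D}=k+(\sqrt\Phi-\sqrt k)\sqrt\Phi\le\Phi.$$

The total failure probability is at most $5e^{-t}=\delta$. □

**Proof of Corollaries 3.2 and 3.4.** By Bernstein's inequality, a binomial variable with mean $np$ is at most $(\sqrt{np}+\sqrt t)^2$ with probability at least $1-e^{-t}$.

For Corollary 3.2, take $t=\ln(5/\delta)$. Fix a unit vector $\hat w$ whose true margin error is at most $er^*_\gamma+1/n$. With probability at least $1-\delta$ we have $\sqrt{k(\hat w/\gamma)}\le\sqrt{n\,er^*_\gamma}+2\sqrt t$. Substitute $\hat w/\gamma$ into (2).

For Corollary 3.4, fix a classifier whose error is at most $er^*+1/n$. The minimum of $k(\cdot)$ is at most its number of training errors. With probability at least $1-e^{-t}$, this number is at most $k_0=(\sqrt{n\,er^*}+2\sqrt t)^2$. Apply Theorem 3.3 with this $k_0$. □
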